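# THE SHARP WORST-CASE RATE OF FINITE ELEMENT GRADIENTS AT PIECEWISE CONSTANT CONDUCTIVITIES IN PLANAR ELECTRICAL IMPEDANCE TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

□ *The descent algorithm of Carrillo and Gómez for electrical impedance tomography refines its mesh until the finite element gradient of the least squares functional is close in $L^1$ to the continuous gradient. We determine how many refinements this takes. Let the domain be a convex polygon, let the data belong to $H^{1/2}$, and let the conductivity take values in $[1,\kappa]$ and be constant on the triangles of a quasi-uniform mesh. With linear elements, the gradient error after $j$ uniform refinements is at most $C\,(2^{-j}+(j+1)4^{-\lambda j})$, where $\lambda=\frac4\pi\arctan\kappa^{-1/2}$ and $C$ does not depend on the size of the starting mesh. This bound is attained, up to a constant, on every sufficiently fine standard mesh of a square, with one exact Cauchy pair of a homogeneous body. The worst-case rate is therefore of first order exactly when $\kappa<3+2\sqrt2$. For $\kappa\ge100$ we also give exact data and a starting conductivity for which an almost steepest discrete descent direction is an almost steepest ascent direction of the continuous problem, until the number of triangles has been multiplied by $2^{\sqrt\kappa}$.*

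**Keywords** Discontinuous coefficients; Finite element discretization; Gradient error; Inverse problem; Least squares method; Lower bounds.

**2020 Mathematics Subject Classification** 65N21; 65N15; 65N30; 35B27.

## 1. INTRODUCTION

In electrical impedance tomography (EIT), currents are injected through the surface of a body, and the resulting voltages are used to estimate its conductivity (see [2]). The mathematical problem is the following. Given a domain $\Omega$ with boundary $\Gamma$, and Cauchy pairs $(\varphi_i,\psi_i)$, $i=1,\dots,N$, find $\varepsilon$ such that the solutions of

$$
\operatorname{div}(\varepsilon\nabla u_i)=0\ \text{ in }\Omega,\qquad \varepsilon\,\partial_n u_i=\psi_i\ \text{ on }\Gamma \tag{1}
$$

satisfy $u_i=\varphi_i$ on $\Gamma$.

Carrillo and Gómez [3] minimize the least squares misfit $J$ of this problem by descent steps on its finite element approximations $J_h$. Each iterate is piecewise constant on the current mesh. Before the next descent step, the mesh size is halved repeatedly until

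$$
\|\nabla J_h(\varepsilon)-\nabla J(\varepsilon)\|_{L^1(\Omega)}\le\sigma\,\|\nabla J(\varepsilon)\|_{L^1(\Omega)}, \tag{2}
$$

where $\sigma<1$ is a tolerance. Their Lemmas 1 and 7 show that the left-hand side tends to zero for each fixed iterate, but give no rate.

We find the best rate that these lemmas can have. It must be uniform in the iterate, because each new iterate may jump across every edge of the finest mesh used so far. For conductivities with values in $[1,\kappa]$, put

$$
\lambda=\lambda(\kappa)=\frac4\pi\arctan\frac1{\sqrt\kappa}\in(0,1),\qquad t=2^{-j},
$$

where $j$ is the number of refinements. Under the hypotheses listed at the end of this section, we prove the following.

- The error in the misfit is $O(t^{2\lambda})$ and the error in the gradient is $O(t+(j+1)t^{2\lambda})$, uniformly in the size of the starting mesh (Theorem 5).
- Both bounds are attained on a square, with exact data. In particular, the logarithmic factor $j+1$ is necessary when $\lambda\le\frac12$ (Theorem 10).
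- On the same square, the two gradients can have essentially opposite signs during a number of refinements proportional to $\sqrt\kappa$ (Theorem 11 and Corollary 12).

Earlier finite element analyses of EIT address other quantities. Gehre, Jin and Lu [8] prove convergence of discrete regularized minimizers. Felisi and Rondi [7] obtain algebraic estimates for the discretized forward map at conductivities of bounded variation. Harrach [9] derives the derivatives of the discrete forward map.

The closest results concern the direct problem. The singularities at crossing interfaces are due to Kellogg [12], and the extremal exponent $\lambda$ to Piccinini and Spagnolo [15]; see also [14]. On a fixed partition, such singularities lead to energy errors of order $h^\lambda$, and hence to the bound $h^\lambda$ for the gradient. The doubled exponent in weaker norms is the classical pollution effect, studied for corners in [16, 17]. Arbitrarily slow convergence for general bounded coefficients is shown in [1], and the artificial stiffness of discrete checkerboards is known in layout optimization [5].

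We use the local energy method of [13, 4] and a dyadic decomposition as in [16]. To our knowledge, the sharp $L^1$ rate for the gradient, its uniformity in the partition, and the lower bounds with exact data are new.

Section 2 fixes the discretization. Sections 3 and 4 prove the upper bounds. Section 5 constructs the example, and Section 6 proves the lower bounds. Section 7 applies them to the algorithm, and Section 8 discusses what remains open.

### Standing Hypotheses

As in [3], $\Omega\subset\mathbb R^2$ is a bounded convex polygon. The data $\varphi_i,\psi_i$ belong to $H^{1/2}(\Gamma)$, whose norm is written $\|\cdot\|_{1/2}$, and have zero mean.

The *coarse mesh* $\tau_H$ is a conforming triangulation with all angles at least $\alpha>0$ and all diameters in $[\alpha H,H]$. A *uniform refinement* divides each triangle into four by joining the midpoints of its sides. The *fine mesh* $\tau_h$ results from $j\ge0$ such refinements, so $h=tH$.

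The conductivity is constant on each coarse triangle and satisfies $1\le\varepsilon\le\kappa$, with $\kappa>1$. Any other positive lower bound reduces to $1$ by scaling. The positive constants $c,C$ depend only on $\Omega,\alpha,\kappa$.

## 2. LEAST SQUARES FORMULATION AND GRADIENTS

Write $\|\cdot\|_S$ for the norm of $L^2(S)$, omitting $S$ when $S=\Omega$, and put

$$
a(u,v)=\int_\Omega\varepsilon\nabla u\cdot\nabla v .
$$

Let $V_h$ be the space of continuous piecewise linear functions on $\tau_h$, and let $I_h$ be nodal interpolation.

For $g\in H^{1/2}(\Gamma)$ of zero mean, define $u_g\in H^1(\Omega)$ and $u_{g,h}\in V_h$, both with zero mean on $\Gamma$, by

$$
a(u_g,v)=\int_\Gamma gv\quad(v\in H^1(\Omega)),\qquad a(u_{g,h},v)=\int_\Gamma gv\quad(v\in V_h).
$$

Put $e_g=u_g-u_{g,h}$. Galerkin orthogonality gives

$$
\int_\Gamma g'e_g=a(e_{g'},e_g). \tag{3}
$$

The states are $u_i=u_{\psi_i}$ and $u_{ih}=u_{\psi_i,h}$. The adjoint states are $p_i=u_{\varphi_i-u_i}$ and $p_{ih}=u_{\varphi_i-u_{ih},\,h}$. The functionals are

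$$
J=\frac12\sum_i\|u_i-\varphi_i\|_\Gamma^2,\qquad J_h=\frac12\sum_i\|u_{ih}-\varphi_i\|_\Gamma^2 .
$$

By [3, (32) and (45)], their derivatives with respect to $\varepsilon\in L^\infty(\Omega)$ are represented by the $L^1$ functions

$$
\nabla J=\sum_i\nabla u_i\cdot\nabla p_i,\qquad \nabla J_h=\sum_i\nabla u_{ih}\cdot\nabla p_{ih}. \tag{4}
$$

## 3. REGULARITY AND INTERPOLATION NEAR THE COARSE VERTICES

Let $\rho(x)$ be the distance from $x$ to the set of coarse vertices, and put

$$
\Omega_d=\{x\in\Omega:\rho(x)<d\},\qquad A_d=\Omega_d\setminus\Omega_{d/2}.
$$

Then $\Omega_H=\Omega$. Hessians $\nabla^2$ are taken separately in each coarse triangle. All constants in this section remain bounded when $\kappa$ ranges over a compact subset of $(1,\infty)$.

We use the weighted Wirtinger inequality of Piccinini and Spagnolo [15]. If $1\le\varepsilon(\theta)\le\kappa$, and $w$ is a $2\pi$-periodic $H^1$ function with $\int_0^{2\pi}\varepsilon w=0$, then

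$$
\lambda^2\int_0^{2\pi}\varepsilon w^2\le\int_0^{2\pi}\varepsilon (w')^2 . \tag{5}
$$

By even reflection and rescaling, the same inequality holds on any interval of length at most $\pi$, without periodicity.

**Definition 1.** A function $z\in H^1(\Omega)$ is *$(M,D)$-regular* if

$$
\|\nabla z\|_{\Omega_d}+d\,\|\nabla^2z\|_{A_d}\le M\min\{1,d/D\}^\lambda\qquad\text{for all }d>0 .
$$

Put $q=2/(1-\lambda)$ and

$$
[g]=\inf\big\{\|\tilde g\|_{L^q(\Gamma)}+\|\tilde g\|_{L^q(\Omega)}+H\|\nabla\tilde g\|:\ \tilde g\in H^1(\Omega),\ \tilde g|_\Gamma=g\big\}.
$$

The Sobolev embeddings give $[g]\le C\|g\|_{1/2}$.

**Lemma 2.** *(i) The function $u_g$ is $(C[g],H)$-regular.*

*(ii) Let $0<D\le H$, and let $f\in L^2(\Omega)$ vanish outside $\{D/4\le\rho\le2D\}$. Suppose that $D\|f\|\le M$ and $|\int_\Omega fv|\le M\|\nabla v\|$ for all $v\in H^1(\Omega)$. Then a solution $z$ of $a(z,v)=\int_\Omega fv$, $v\in H^1(\Omega)$, is $(CM,D)$-regular.*

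*Proof.* Both cases have the form $a(z,v)=\int_\Omega fv+\int_\Gamma gv$, with one of the two sources equal to zero. We have $\|\nabla z\|\le C[g]$ in case (i) and $\|\nabla z\|\le M$ in case (ii).

Choose $R_0\in[cH,H]$ so that the discs of radius $R_0$ about the coarse vertices are disjoint, and each meets only the triangles that contain its centre. Put $R=R_0$ in case (i) and $R=\min\{R_0,D/4\}$ in case (ii).

Fix a coarse vertex $x_0$. The set $B_R(x_0)\cap\Omega$ is a disc or a sector of opening at most $\pi$. In this set $f=0$ and $\varepsilon$ depends only on the polar angle. Let

$$
m(r)^2=\int_{B_r(x_0)\cap\Omega}\varepsilon|\nabla z|^2,
$$

and let $\bar z$ be the $\varepsilon$-weighted mean of $z$ on the arc $\partial B_r(x_0)\cap\Omega$. For almost every $r<R$,

$$
m(r)^2=\int_{\partial B_r\cap\Omega}\varepsilon(z-\bar z)\,\partial_rz+\int_{\Gamma\cap B_r}g\,(z-\bar z).
$$

By (5), the first term is at most $\frac r{2\lambda}(m^2)'$. By the scaled trace and Poincaré inequalities, the second is at most $Cr^{1/2}\|g\|_{\Gamma\cap B_r}\,m$. Wherever $m>0$, it follows that

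$$
(r^{-\lambda}m)'\ge-Cr^{-\lambda-1/2}\|g\|_{\Gamma\cap B_r}.
$$

Integrate from $d$ to $R$, and take the $\ell^2$ norm over the coarse vertices. Minkowski's inequality gives

$$
\|\nabla z\|_{\Omega_d}\le C(d/R)^\lambda\|\nabla z\|+Cd^\lambda\int_d^Rr^{-\lambda-1/2}\|g\|_{\Gamma\cap\{\rho<r\}}\,dr .
$$

The set $\Gamma\cap\{\rho<r\}$ has length at most $Cr/H$. By Hölder's inequality, the norm under the integral is at most $C(r/H)^{\lambda/2}[g]$. Since $\lambda<1$, the last term is at most $C(d/H)^\lambda H^{1/2}[g]$. This proves the required bound for $\|\nabla z\|_{\Omega_d}$ when $d\le R$. For $d>R$ it follows from the global energy bound.

For the Hessian, choose $\delta\in(0,1/8)$, depending only on $\alpha$, so that for $r=\delta\rho(x)$ the disc $B_{2r}(x)$ meets at most one coarse edge. In this disc we have at most one flat interface or one flat Neumann boundary. Tangential difference quotients, together with $-\varepsilon\Delta z=f$ in each triangle, give the standard estimate

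$$
r\|\nabla^2z\|_{B_r\cap\Omega}\le C\big(\|\nabla z\|+r\|f\|+r\|\nabla\tilde g\|+\|\tilde g\|\big),
$$

where the norms on the right are over $B_{2r}\cap\Omega$ and $\tilde g$ is any extension of $g$. Cover $A_d$ by such discs, with bounded overlap of their doubles. We obtain

$$
d\|\nabla^2z\|_{A_d}\le C\big(\|\nabla z\|_{\Omega_{2d}}+d\|f\|_{\Omega_{2d}\setminus\Omega_{d/4}}+d\|\nabla\tilde g\|+\|\tilde g\|_{\Omega_{2d}}\big).
$$

Only $d<2H$ matters. Since $|\Omega_{2d}|\le C(d/H)^2$, we have $\|\tilde g\|_{\Omega_{2d}}\le C(d/H)^\lambda\|\tilde g\|_{L^q(\Omega)}$. Also $d\le C(d/H)^\lambda H$. The term containing $f$ vanishes unless $D/8\le d\le8D$, and is then at most $8M$. Both assertions follow. □

**Lemma 3.** *Let $j\ge1$, and let $z$ be $(M,D)$-regular with $D\ge h$. There is $\Pi z\in V_h$ such that*

$$
\|\nabla(z-\Pi z)\|_{A_d}\le CM\,\frac hd\min\{1,d/D\}^\lambda\quad(d\ge4h),\qquad \|\nabla(z-\Pi z)\|\le CM\,(h/D)^\lambda . \tag{6}
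$$

*Proof.* The function $z$ is continuous away from the coarse vertices. Let $\Pi z$ equal $z$ at all other fine nodes. At a coarse vertex, let $\Pi z$ be the mean of $z$ over the patch $P$ of fine triangles containing that vertex.

A fine triangle $T$ without a coarse vertex lies in $\{\rho\ge ch\}$, and

$$
\|\nabla(z-\Pi z)\|_T\le Ch\|\nabla^2z\|_T .
$$

This gives the first estimate.

On a patch $P$, use Poincaré's inequality on $P$ and the scaled embedding $H^2\subset C^0$ on half-size triangles at its outer nodes. This bounds the differences of the nodal values and gives

$$
\|\nabla(z-\Pi z)\|_P\le C\big(\|\nabla z\|_P+h\|\nabla^2z\|_{P\setminus\Omega_{ch}}\big).
$$

Hence $\|\nabla(z-\Pi z)\|_{\Omega_{4h}}\le CM(h/D)^\lambda$. Add the first estimate over $d=8h,16h,\dots$. Since $\lambda<1$, the sum is at most $CM(h/D)^\lambda$. □

Céa's lemma now yields

$$
\|\nabla e_g\|\le Ct^\lambda[g]. \tag{7}
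$$

For $j=0$ this is just stability.

## 4. RATE OF CONVERGENCE OF GRADIENTS

Estimate (7) and the Cauchy–Schwarz inequality would give only the rate $t^\lambda$. To improve it, we estimate the error at each distance from the coarse vertices.

**Lemma 4.** *For $32h\le d\le H$,*

$$
\|\nabla e_g\|_{A_d}\le C[g]\left(\frac hd\Big(\frac dH\Big)^\lambda+t^\lambda\Big(\frac hd\Big)^\lambda\right). \tag{8}
$$

*Proof.* Write $e=e_g$ and $w=u_g-\Pi u_g$. Let $B$ be a disc of radius $r=d/16\ge2h$ centred in $A_d$. Put $B^*=2B\cap\Omega$, and let $e_B$ be the mean of $e$ on $B^*$. We first show that

$$
\|\nabla e\|_{B\cap\Omega}\le C\big(\|\nabla w\|_{B^*}+r^{-1}\|e-e_B\|_{B^*}\big). \tag{9}
$$

The argument is that of [13, 4]. We include it because the coefficient is discontinuous.

Let $y\in V_h$ be $e-w$ minus its mean on $B^*$. Then $a(y,v)=-a(w,v)$ for all $v\in V_h$. Choose a smooth $\omega$, equal to $1$ on $B$ and supported in $\frac32B$, with $|\nabla^k\omega|\le Cr^{-k}$ for $k\le2$. Put

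$$
v=I_h(\omega^2y),\qquad X=\|\omega\nabla y\|,\qquad Z=r^{-1}\|y\|_{B^*}.
$$

Since $y$ is affine on each fine triangle $T$,

$$
\|\nabla(\omega^2y-v)\|_T\le Ch\big(r^{-1}\|\omega\nabla y\|_T+r^{-2}\|y\|_T\big),\qquad \|\nabla y\|_T\le Ch^{-1}\|y\|_T .
$$

Thus $|a(y,\omega^2y-v)|\le C(XZ+Z^2)$ and $\|\nabla v\|\le C(X+Z)$. It follows that

$$
\begin{aligned}
X^2&\le a(y,\omega^2y-v)-a(w,v)-2\int_\Omega\varepsilon\,\omega y\,\nabla\omega\cdot\nabla y\\
&\le C(X+Z)\big(Z+\|\nabla w\|_{B^*}\big).
\end{aligned}
$$

Hence $X\le C(Z+\|\nabla w\|_{B^*})$. Poincaré's inequality for $w$ on the convex set $B^*$ gives (9).

Now cover $A_d$ by such discs $B$, with bounded overlap of the sets $B^*$. Define

$$
M^2=d^{-2}\sum_B\|e-e_B\|_{B^*}^2,\qquad f=d^{-2}\sum_B(e-e_B)\mathbf 1_{B^*}.
$$

Then $f$ vanishes outside $\{d/4\le\rho\le2d\}$, $d\|f\|\le CM$, and $\int fe=M^2$. Each summand of $f$ has zero mean, so Poincaré's inequality gives $|\int fv|\le CM\|\nabla v\|$.

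The solution $z$ in Lemma 2(ii) is therefore $(CM,d)$-regular. By (6) and (7),

$$
M^2=a(z-\Pi z,e)\le CM\,(h/d)^\lambda\,t^\lambda[g].
$$

Square (9) and sum over the discs. This bound for $M$, and the first estimate of (6) for $w$, give (8). □

**Theorem 5.** *Put $\mathcal D=\sum_i\|\psi_i\|_{1/2}\big(\|\varphi_i\|_{1/2}+\|\psi_i\|_{1/2}\big)$. Under the standing hypotheses, for every $j\ge0$,*

$$
|J_h(\varepsilon)-J(\varepsilon)|\le C\mathcal D\,t^{2\lambda}, \tag{10}
$$

$$
\|\nabla J_h(\varepsilon)-\nabla J(\varepsilon)\|_{L^1(\Omega)}\le C\mathcal D\,\big(t+(j+1)t^{2\lambda}\big). \tag{11}
$$

*The constants do not depend on $H$. The constant in (10) is locally bounded for $\kappa\in(1,\infty)$.*

**Remark 6.** We have $\lambda=\frac12$ exactly when $\kappa=\cot^2(\pi/8)=3+2\sqrt2$. Below this contrast, the right-hand side of (11) has order $t$. At and above it, the order is $(j+1)t^{2\lambda}$.

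*Proof of Theorem 5.* It suffices to treat one Cauchy pair. Put $g=\varphi-u$ and $e=e_\psi$, so that $p=u_g$ and $\|g\|_{1/2}\le\|\varphi\|_{1/2}+C\|\psi\|_{1/2}$. By (3),

$$
J_h-J=a(e_g,e)+\tfrac12\|e\|_\Gamma^2 . \tag{12}
$$

Estimate (7) and the trace inequality prove (10).

For (11), decompose $\Omega$ into $\Omega_{16h}$ and the sets $A_{2^{-k}H}$, $0\le k\le j-5$. Let $g_1,g_2$ be any two boundary data of zero mean. Lemma 2(i), (7) and (8) give

$$
\begin{aligned}
\int_\Omega|\nabla e_{g_1}||\nabla u_{g_2}|
&\le C[g_1][g_2]\Big(t^{2\lambda}+\sum_{k=0}^{j-5}\big(t\,2^{k(1-2\lambda)}+t^{2\lambda}\big)\Big)\\
&\le C[g_1][g_2]\big(t+(j+1)t^{2\lambda}\big).
\end{aligned} \tag{13}
$$

Indeed, the terms $t\,2^{k(1-2\lambda)}$ sum to at most $Ct$ if $\lambda>\frac12$, and each is at most $t^{2\lambda}$ if $\lambda\le\frac12$.

Put $y=p_h-u_{g,h}$. Then

$$
\nabla J-\nabla J_h=\nabla e\cdot\nabla p+\nabla u\cdot\nabla e_g-\nabla e\cdot\nabla e_g-\nabla u_h\cdot\nabla y .
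$$

The first two terms are controlled by (13), and the third by (7).

For the last term, $a(y,v)=\int_\Gamma ev$ for $v\in V_h$. Taking $v=y$ and using (3) and (7), we obtain

$$
\|\nabla y\|^2\le a(e_{y|_\Gamma},e)\le Ct^{2\lambda}\|\nabla y\|\,\|\psi\|_{1/2}.
$$

Thus $\|\nabla u_h\cdot\nabla y\|_{L^1}\le Ct^{2\lambda}\|\psi\|_{1/2}^2$, which completes the proof. □

## 5. THE CHECKERBOARD EXAMPLE

From now on,

$$
\Omega=(-1,1)^2,\qquad N=1,\qquad u^*(x)=x_1x_2,\qquad \psi=u^*|_\Gamma,\qquad \varphi=\psi/\gamma, \tag{14}
$$

where $\gamma>0$ is a constant. Since $\partial_nu^*=u^*$ on $\Gamma$, these are exact data for the conductivity $\gamma$. They are continuous and piecewise linear, as required in [3]. Also $\|\psi\|_\Gamma^2=\|\nabla u^*\|^2=8/3$.

Let $\chi$ be the indicator function of the squares $[k,k+1]\times[l,l+1]$ with $k+l$ even. Put

$$
\varepsilon^s=1+(s-1)\chi,\qquad \varepsilon_n^s(x)=\varepsilon^s(nx).
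$$

The *standard mesh of side $\ell$* consists of the squares of the grid $\ell\mathbb Z^2$, each cut in the direction $(1,1)$. We take $\tau_H$ of side $1/n$, so that $\tau_h$ has side $t/n$. In this section $s=\kappa$, and we write $\varepsilon$ and $\varepsilon_n$ for $\varepsilon^\kappa$ and $\varepsilon_n^\kappa$.

### 5.1. A Single Cross Point

Kellogg's singular function [12] is $S=r^\lambda\Theta(\theta)$, where

$$
\Theta(\theta)=\begin{cases}\cos\big(\lambda(\frac\pi4-\theta)\big),&0\le\theta\le\frac\pi4,\\[2pt] \sqrt\kappa\,\sin\big(\lambda(\frac\pi4+\theta)\big),&-\frac\pi4\le\theta\le0 .\end{cases}
$$

We extend $\Theta$ evenly about $\pi/4$ and oddly about $-\pi/4$. The identity $\tan(\lambda\pi/4)=\kappa^{-1/2}$ makes $\Theta$ and $\varepsilon\Theta'$ continuous. Hence

$$
(\varepsilon\Theta')'+\lambda^2\varepsilon\Theta=0,\qquad \int_0^{2\pi}\varepsilon\Theta=0,\qquad\int_0^{2\pi}\varepsilon\Theta^2=\pi\kappa .
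$$

For a function $z$ on the unit disc, put $\hat z(r)=(\pi\kappa)^{-1}\int_0^{2\pi}\varepsilon z\Theta\,d\theta$.

**Lemma 7.** *Let $z\in H^1(B_1)$ solve $\operatorname{div}(\varepsilon\nabla z)=0$. Then $\hat z(r)=b(z)r^\lambda$, where $b$ is linear and $|b(z)|\le C\|\nabla z\|_{B_1}$. If $y$ is continuous and piecewise linear on the standard mesh of side $t$, then*

$$
\int_{B_{t/\sqrt2}}\varepsilon|\nabla(z-y)|^2\ge\frac\pi4\sqrt\kappa\,(1-\lambda)^2\,b(z)^2\,t^{2\lambda}. \tag{15}
$$

*Proof.* Because $\Theta$ is an eigenfunction, projection onto it is orthogonal for both the radial and the angular energy. Thus, for $R\le1$,

$$
\int_{B_R}\varepsilon|\nabla v|^2\ge\pi\kappa\int_0^R\big((\hat v')^2+\lambda^2r^{-2}\hat v^2\big)\,r\,dr . \tag{16}
$$

The function $\hat z$ solves $r(r\hat z')'=\lambda^2\hat z$ and has finite energy. This gives $\hat z=b(z)r^\lambda$, and (16) gives the bound for $b(z)$.

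Take $R=t/\sqrt2$. On $B_R$, the function $y-y(0)$ is homogeneous of degree one, so $\hat y$ is a multiple of $r$. In the scalar product defined by the integral on the right of (16),

$$
\langle r^\lambda,r^\lambda\rangle=\lambda R^{2\lambda},\qquad\langle r^\lambda,r\rangle=\lambda R^{1+\lambda},\qquad\langle r,r\rangle=\tfrac12(1+\lambda^2)R^2 .
$$

The squared distance from $r^\lambda$ to the multiples of $r$ is therefore

$$
\lambda R^{2\lambda}\,\frac{(1-\lambda)^2}{1+\lambda^2}.
$$

Apply (16) to $z-y$, and use $\lambda\ge\kappa^{-1/2}$ and $2^{-\lambda}/(1+\lambda^2)\ge\frac14$. □

### 5.2. Continuous and Discrete Effective Conductivities

Let $Y=(-1,1)^2$ be the period cell. For $\xi\in\mathbb R^2$, let $U_\xi$ minimize the mean of $\varepsilon|\nabla v|^2$ over $Y$, among functions $v$ such that $v-\xi\cdot x$ is $Y$-periodic and locally in $H^1$. By the Keller–Dykhne formula [11, 6], the minimum is

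$$
\mu|\xi|^2,\qquad\mu=\sqrt\kappa .
$$

Let $U_{\xi,j}$ be the minimizer among those $v$ that are piecewise linear on the standard mesh of side $t$. The energy of such a function on a small square is $\varepsilon/2$ times the sum of its squared differences along the four sides. The discrete problem is thus invariant under a quarter turn about $(\frac12,\frac12)$. Its minimum is therefore $\mu_j|\xi|^2$ for a scalar $\mu_j$, and $\mu\le\mu_j\le(1+\kappa)/2$.

Write $U=U_{(1,1)}$, normalized by $U(0)=0$. This is possible because $U$ is continuous.

**Lemma 8.** *We have $b(U)\ge1$, the gradient of $U$ is unbounded in $(0,1)^2$, and*

$$
\mu_j\ge\sqrt\kappa\,\Big(1+\tfrac16(1-\lambda)^2\,t^{2\lambda}\Big)\qquad(j\ge0). \tag{17}
$$

*Proof.* The checkerboard is symmetric about all lines $x_1\pm x_2\in\mathbb Z$, and invariant under translation by $(1,1)$. By uniqueness for the cell problem, $U(x+(1,1))=U(x)+2$, the function $U$ is even about the lines $x_1-x_2=k$, and $U-k$ is odd about the line $x_1+x_2=k$.

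Consider the square

$$
P=\{0<x_1+x_2<1,\ 0<x_1-x_2<1\}.
$$

Here $U=0$ on the side $x_1+x_2=0$, $U=1$ on the side $x_1+x_2=1$, and $U$ has zero flux through the other two sides.

The function $S$ solves the same equation in $P$. It vanishes on $x_1+x_2=0$, is at most $1$ on $x_1+x_2=1$, and has zero flux through $x_1-x_2=0$. On $x_1-x_2=1$, its outward normal derivative is

$$
\sqrt\kappa\,\lambda r^{\lambda-1}\sin\big((\lambda-1)(\theta+\tfrac\pi4)\big)\le0 .
$$

Testing the equation for $S-U$ with $(S-U)_+$ gives $U\ge S$ in $P$.

Since $U(0)=0$ and $\lambda<1$, the gradient of $U$ is unbounded in $(0,1)^2$. Since $U$ and $S$ have the same symmetries about the two diagonals through the origin, $\hat U(r)\ge\hat S(r)=r^\lambda$ for small $r$. Thus $b(U)\ge1$.

Finally, Galerkin orthogonality gives

$$
8(\mu_j-\mu)=\int_Y\varepsilon\,|\nabla(U-U_{(1,1),j})|^2 .
$$

Apply (15) at $(0,0)$ and at $(1,1)$. The two discs are disjoint on the period torus. We obtain $\mu_j-\mu\ge\frac\pi{16}\sqrt\kappa(1-\lambda)^2t^{2\lambda}$, and $\pi/16>1/6$. □

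### 5.3. Limits of the Gradients

Put

$$
\beta=\frac1\gamma-\frac1\mu,\qquad\beta_j=\frac1\gamma-\frac1{\mu_j}.
$$

For each point $x_0\in\frac2n\mathbb Z^2$ with $x_0+Y/n\subset\Omega$, define the rescaled function $v^{x_0}(y)=n\,v(x_0+y/n)$ on $Y$.

**Lemma 9.** *Fix $\kappa,\gamma,j$, take the conductivity $\varepsilon_n$, and let $n\to\infty$. Then:*

*(i) $u\rightharpoonup u^*/\mu$ and $u_h\rightharpoonup u^*/\mu_j$ in $H^1(\Omega)$.*

*(ii) $p-\beta u\to0$ and $p_h-\beta_ju_h\to0$ in $H^1(\Omega)$. Consequently, in $L^1(\Omega)$,*

$$
\nabla J=\beta|\nabla u|^2+o(1),\qquad\nabla J_h=\beta_j|\nabla u_h|^2+o(1). \tag{18}
$$

*(iii) With $\xi(x_0)=\nabla u^*(x_0)/\mu$, we have $n^{-2}\sum_{x_0}\|\nabla(u^{x_0}-U_{\xi(x_0)})\|_Y^2\to0$.*

*Proof.* The first limit in (i) is classical periodic homogenization [10]. For the second, we use Tartar's oscillating test functions.

Along a subsequence, $u_h\rightharpoonup u^0$ in $H^1$ and $\varepsilon_n\nabla u_h\rightharpoonup Q$ in $L^2$. Testing with interpolants of smooth functions gives $\int_\Omega Q\cdot\nabla v=\int_\Gamma\psi v$ for all $v\in H^1(\Omega)$.

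Let $\mathbf e_k$ be a coordinate vector, and put $v_n(x)=U_{\mathbf e_k,j}(nx)/n\in V_h$. Then $v_n\rightharpoonup x_k$ in $H^1$ and $\varepsilon_n\nabla v_n\rightharpoonup\mu_j\mathbf e_k$ in $L^2$. Moreover, $a(v_n,y)=0$ for every compactly supported $y\in V_h$.

For $\zeta\in C_c^\infty(\Omega)$ and $y\in V_h$, we have

$$
\|\nabla(\zeta y-I_h(\zeta y))\|\le C_\zeta\,h\,\|y\|_{H^1}.
$$

Therefore $a(u_h,\zeta v_n)\to0$ and $a(v_n,\zeta u_h)\to0$. Subtracting and passing to the limit,

$$
\int_\Omega x_k\,Q\cdot\nabla\zeta=\mu_j\int_\Omega u^0\,\partial_k\zeta .
$$

Since $\operatorname{div}Q=0$, this says that $Q=\mu_j\nabla u^0$. Hence $u^0=u^*/\mu_j$.

By (i) and compactness of the trace, $\varphi-u\to\beta\psi$ and $\varphi-u_h\to\beta_j\psi$ in $L^2(\Gamma)$. Stability of the adjoint problems proves (ii).

For (iii), write $U_{\mathbf e_k}=x_k+N_k$, and put

$$
z_n=\frac1\mu\Big(u^*+\frac1n\sum_kN_k(nx)\,\partial_ku^*\Big).
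$$

Each of $\int_\Gamma\psi u$, $\int_\Gamma\psi z_n$ and $a(z_n,z_n)$ tends to $8/(3\mu)$, the last by periodic averaging. Thus

$$
a(u-z_n,u-z_n)=\int_\Gamma\psi u-2\int_\Gamma\psi z_n+a(z_n,z_n)\longrightarrow0 .
$$

Replacing $\nabla z_n$ by $\nabla U_{\xi(x_0)}(nx)$ on each cell makes an error $O(1/n)$ in $L^2$. This proves (iii). □

## 6. LOWER BOUNDS

**Theorem 10.** *Let $\kappa>1$, and take the exact data (14) with $\gamma=1$. There are $c>0$ and $n_0$, depending only on $\kappa$, such that for every $n\ge n_0$ and every $j\ge0$,*

$$
J_h(\varepsilon_n^\kappa)-J(\varepsilon_n^\kappa)\ge c\,t^{2\lambda}, \tag{19}
$$

$$
\max_{(1+\kappa)/2\le s\le\kappa}\|\nabla J_h(\varepsilon_n^s)-\nabla J(\varepsilon_n^s)\|_{L^1(\Omega)}\ge c\,\big(t+(j+1)t^{2\lambda}\big), \tag{20}
$$

*where $\lambda=\lambda(\kappa)$.*

*Proof.* Here $\beta=1-\kappa^{-1/2}>0$. In the first three steps $s=\kappa$. These steps use Lemma 9 only for the continuous problem, so the choice of $n_0$ is independent of $j$.

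*Step 1: good cells.* We have $\xi(x_0)\to(1,1)/(2\mu)$ as $x_0\to(\frac12,\frac12)$. Fix $\eta>0$. Lemma 9(ii)–(iii) and Chebyshev's inequality show that, for large $n$, at least $c_\eta n^2$ cells satisfy

$$
\Big\|\nabla\Big(u^{x_0}-\frac U{2\mu}\Big)\Big\|_Y+\Big\|\nabla\Big(p^{x_0}-\frac{\beta U}{2\mu}\Big)\Big\|_Y\le\eta . \tag{21}
$$

Call these cells *good*. We fix $\eta$, depending only on $\kappa$, small enough for Steps 2 and 3.

*Step 2: the misfit.* By Lemmas 7 and 8, $b(u^{x_0})\ge1/(4\mu)$ on every good cell. Apply (15), rescale, and sum over the good cells. For $e=u-u_h$ we obtain

$$
a(e,e)\ge c\,t^{2\lambda}.
$$

Write $\varphi-u=\beta\psi+g$. Then $g$ is the trace of $u^*/\mu-u$, which tends weakly to zero in $H^1(\Omega)$. The embeddings into $L^q(\Omega)$ and $L^q(\Gamma)$ are compact, and $H\to0$. Hence $[g]\to0$. By (12) and (7),

$$
J_h-J\ge\beta\,a(e,e)+a(e_g,e)\ge(c-C[g])\,t^{2\lambda}.
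$$

This proves (19) for large $n$.

*Step 3: the term $t$.* By Lemma 8, $|\nabla U|^2$ is not constant in $(0,1)^2$, where $U$ is harmonic. Choose a closed disc $B\subset(0,1)^2$ on which the gradient of $|\nabla U|^2$ does not vanish.

On a good cell, put

$$
G(y)=\nabla u^{x_0}(y)\cdot\nabla p^{x_0}(y)=\nabla J(\varepsilon_n)(x_0+y/n).
$$

Interior estimates for harmonic functions and (21) give $|\nabla G|\ge c$ and $|\nabla^2G|\le C$ on $B$.

For $j$ at least some $j_0=j_0(\kappa)$, the disc $B$ contains at least $ct^{-2}$ triangles of the mesh of side $t$. On each such triangle $T$, Taylor's formula gives

$$
\inf_{k\in\mathbb R}\int_T|G-k|\ge ct^3 .
$$

So the $L^1(Y)$ distance from $G$ to the piecewise constant functions on that mesh is at least $ct$. The meshes are nested, so this remains true for $j<j_0$ after decreasing $c$.

The function $\nabla J_h$ is piecewise constant on $\tau_h$. Summing over the good cells gives

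$$
\|\nabla J_h(\varepsilon_n^\kappa)-\nabla J(\varepsilon_n^\kappa)\|_{L^1}\ge ct . \tag{22}
$$

*Step 4: the logarithmic factor.* We use the dependence of the exponent on the contrast. On the interval $I=[(1+\kappa)/2,\kappa]$, define

$$
F(s)=J_h(\varepsilon_n^s)-J(\varepsilon_n^s).
$$

By (19), by (10) applied with contrast $s$, and because $\lambda'<0$, there are positive constants depending only on $\kappa$ such that

$$
F(\kappa)\ge c_1t^{2\lambda},\qquad|F(s)|\le C_1t^{2\lambda(s)},\qquad\lambda(s)\ge\lambda+c_2(\kappa-s).
$$

Choose $L>0$ with $C_14^{-c_2L}\le c_1/2$. If $j\ge2L/(\kappa-1)$, then $\kappa-L/j\in I$ and

$$
F(\kappa-L/j)\le\tfrac12c_1t^{2\lambda}.
$$

By the mean value theorem, some $s\in(\kappa-L/j,\kappa)$ satisfies

$$
\frac{c_1}{2L}\,j\,t^{2\lambda}\le F'(s)=\int_\Omega\chi(nx)\,(\nabla J_h-\nabla J)(\varepsilon_n^s)\le\|(\nabla J_h-\nabla J)(\varepsilon_n^s)\|_{L^1}.
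$$

Together with (22), this proves (20) for these $j$. For the finitely many remaining $j$, (22) suffices. □

Step 4 shows that the logarithmic factor is already present in one directional derivative, along a function that is constant on the coarse triangles. The next result has explicit constants.

**Theorem 11.** *Let $\kappa>1$ and $j\ge0$. Take the exact data (14), evaluate the functionals at $\varepsilon_n^\kappa$, and let $n\to\infty$.*

*(i) If $\gamma=(1+\delta)\sqrt\kappa$ with $0<\delta<\frac16(1-\lambda)^24^{-\lambda j}$, then*

$$
\frac{\int_\Omega\nabla J_h}{\|\nabla J_h\|_{L^1}}\to1,\qquad\frac{\int_\Omega\nabla J}{\|\nabla J\|_{L^1}}\to-1,\qquad\liminf\frac{\|\nabla J_h-\nabla J\|_{L^1}}{\|\nabla J\|_{L^1}}>1 .
$$

*Thus the constant direction $-1$ is asymptotically a direction of steepest descent for $J_h$, and of steepest ascent for $J$, in the norm of $L^\infty$.*

*(ii) If $\gamma=\mu_j$, then $J_h\to0$ and $\|\nabla J_h\|_{L^1}\to0$, whereas $\liminf\|\nabla J\|_{L^1}>0$.*

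*Proof.* By Lemma 9(i), $a(u,u)\to8/(3\mu)$ and $a(u_h,u_h)\to8/(3\mu_j)$. Hence $\|\nabla u\|$ and $\|\nabla u_h\|$ are bounded above and away from zero for large $n$.

In case (i), (17) gives $\mu<\gamma<\mu_j$, so $\beta<0<\beta_j$. The first two limits follow from (18). The third follows because (18) also gives

$$
\|\nabla J_h-\nabla J\|_{L^1}=\|\nabla J_h\|_{L^1}+\|\nabla J\|_{L^1}+o(1).
$$

In case (ii), $\beta_j=0$, while $\beta\ne0$ by (17). Use (18) and $J_h\to\frac43\beta_j^2$. □

Part (ii) complements [3, Remark 5], where an $L^\infty$ accumulation point of discrete stationary points is shown to be stationary. Without such compactness, asymptotically perfect discrete fits to exact data need not be approximately stationary for $J$.

## 7. CONSEQUENCES FOR THE ALGORITHM

We read each halving of the mesh size in steps 6–8 of [3] as one uniform refinement. Such refinements preserve $\alpha$. Therefore, as long as the iterates take values in $[1,\kappa]$, test (2) is passed whenever

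$$
C\mathcal D\,\big(2^{-j}+(j+1)4^{-\lambda j}\big)\le\sigma\|\nabla J(\varepsilon)\|_{L^1},
$$

with the same $C$ at every outer iteration. These $j$ refinements multiply the number of triangles by $4^j$.

**Corollary 12.** *(i) Take the data (14) with $\gamma=1$, and the standard coarse mesh of side $1/n$, $n\ge n_0$. Let $j(\eta)$ be the least $j$ for which the $L^1$ gradient error is at most $\eta$ for all conductivities that are constant on the coarse triangles and take values in $[1,\kappa]$. As $\eta\to0$, with constants depending only on $\kappa$,*

$$
4^{j(\eta)}\asymp\begin{cases}\eta^{-2},&1<\kappa<3+2\sqrt2,\\[3pt]\big(\eta^{-1}\log\eta^{-1}\big)^{1/\lambda},&\kappa\ge3+2\sqrt2 .\end{cases}
$$

*The exponent $1/\lambda$ is at least $\frac\pi4\sqrt\kappa$.*

*(ii) Let $\kappa\ge100$, and take the data (14) with $\gamma=1.05\sqrt\kappa$. For all sufficiently large $n$, test (2) fails at $\varepsilon_n^\kappa$ for every $\sigma\le1$ and every $j\le\sqrt\kappa/2$. For each of these $j$, the direction $-1$ is a descent direction for $J_h$ and an ascent direction for $J$. Started at $\varepsilon_n^\kappa$, the algorithm multiplies the number of triangles by more than $2^{\sqrt\kappa}$ before its first descent step.*

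*Proof.* Part (i) follows by inverting the matching bounds (11) and (20), and from $\lambda\le\frac4\pi\kappa^{-1/2}$.

In part (ii), $\lambda<0.128$. For $j\le\sqrt\kappa/2$ we have $4^{\lambda j}\le2^{4/\pi}<2.42$. Thus

$$
\tfrac16(1-\lambda)^24^{-\lambda j}>\frac{0.76}{6\cdot2.42}>0.05 .
$$

Apply Theorem 11(i) with $\delta=0.05$ to these finitely many values of $j$. □

At contrast $10^4$, for example, the direction is still reversed after $50$ uniform refinements.

## 8. CONCLUSIONS AND FURTHER STUDY

For linear elements and uniform refinement, the gradient convergence proved in [3] has the exact worst-case rate $2^{-j}+(j+1)4^{-\lambda j}$. The number of refinements needed depends on the contrast and on the required accuracy. Starting from a finer mesh does not reduce it in the worst case.

The lower bounds concern admissible iterates, and in particular admissible starting points. We do not prove that a run started from a smooth conductivity reaches such iterates. The contrast that produces the logarithmic factor in (20) lies within $O(1/j)$ of $\kappa$ and may depend on $j$ and $n$. We have not tracked the dependence of the constant in (11) on $\kappa$.

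The terms containing $\lambda$ come from the coarse vertices, which suggests grading the refinement towards them. However, the next iterate may jump on the graded mesh and create new singular vertices. It remains to determine the total cost of such a strategy over many outer iterations.
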